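# Exact two-grid methods of linear cost for block-structured dense systems arising from nonlocal diffusion problems, and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise quadratic collocation of one-dimensional nonlocal problems on $N$ elements leads to block-structured dense systems. For these, an algebraic multigrid method is known with cost $\mathcal O(N\log N)$ per cycle and, for the symmetric peridynamic scheme, a two-grid convergence factor of at most $\sqrt{47/48}$ [Chen, Cao, and Serra-Capizzano, arXiv:2202.11288]. We study how far these figures can be lowered. For the constant kernel with horizon $\delta=r/N$, $r$ an integer, and for both the symmetric and the nonsymmetric scheme, we construct a Galerkin two-grid method with convergence factor zero. In exact arithmetic its total cost, including setup and coarse solution, is $\mathcal O(N)$ uniformly in $\delta$. It has at most $4\lceil1/\delta\rceil$ coarse unknowns. For the stationary problem, this order is optimal among exact methods with one step of a bounded smoother. We then show that the underlying low-rank structure is exceptional. For a fixed even integrable kernel with horizon at most $1/2$, some ordering of the unknowns keeps the off-diagonal ranks bounded as $N\to\infty$ if and only if the kernel is a piecewise exponential polynomial with commensurate breakpoints. For the weakly singular model, an exact method with one sweep of Gauss–Seidel type, in any ordering, needs at least $N/6$ coarse unknowns.

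## 1. Introduction

Dense linear systems with Toeplitz structure occur in the discretization of nonlocal diffusion and peridynamics [7, 20]. With piecewise quadratic collocation, the unknowns split into values at vertices and at midpoints, and the system takes the form

$$
\begin{pmatrix}A_{11}&A_{12}\\ A_{21}&A_{22}\end{pmatrix}\begin{pmatrix}v\\ w\end{pmatrix}=\begin{pmatrix}b_1\\ b_2\end{pmatrix},\qquad A_{11}\in\mathbb R^{(N-1)\times(N-1)},\quad A_{22}\in\mathbb R^{N\times N}. \tag{1.1}
$$

Chen, Cao, and Serra-Capizzano [4] solve (1.1) by algebraic multigrid with damped Jacobi smoothing and linear interpolation. One cycle costs $\mathcal O(N\log N)$ operations by the fast Fourier transform (FFT). For the symmetric peridynamic system with constant kernel, they bound the two-grid convergence factor by $\sqrt{47/48}$. The nonsymmetric case and the analysis of recursive coarse solves are left open there.

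Several other fast solvers are available. For example, multigrid methods for scalar nonlocal Toeplitz systems are analyzed in [5, 6], and a preconditioner that is robust in the mesh size and the horizon is given in [16]. These methods are iterative, so their cost depends on the tolerance. The same is true of compression-based direct solvers [10]. Among exact methods, superfast Toeplitz solvers need $\mathcal O(N\log^2N)$ operations, and the solver of [3] for bandwidth $r$ needs $\mathcal O(N\log r+r\log^2r\log(N/r))$. Linear cost is attained for matrices of bounded quasiseparable order [8]. It is also attained by marching methods for separable elliptic equations, at the price of exponential error growth [2].

In this work we first show that the peridynamic systems of [4] admit a two-grid method with convergence factor zero and total cost $\mathcal O(N)$, uniformly in the horizon (Theorem 3.5). The smoother and the prolongation differ from those of [4]. Their condition numbers are at most $11$ and $13$, and no FFT is used. Neither the factor nor the order of the cost can be improved. The result is not a case of [8]: for the horizon $\delta=\sqrt h$ tested in [4], the quasiseparable order is at least $\sqrt N/6$ in every ordering (Lemma 4.2).

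We then prove lower bounds for methods with one smoothing step. For the stationary problem and bounded smoothers, our coarse dimension has the optimal order (Theorem 4.4). Among even integrable kernels with horizon at most $1/2$, we determine all those for which reordering can give bounded off-diagonal ranks (Theorem 5.3). The classical theorem of Kronecker identifies the finite-rank convolution operators on an interval with the exponential polynomials [1, 17]. In our setting the two index sets are arbitrary and may vary with $N$, and an arithmetic condition on the breakpoints appears. We are not aware of earlier versions of Theorems 3.5 and 5.3.

Some of our tools are classical. Folding an interval modulo a fixed length is standard for differential-difference equations [18], and related reductions for integral equations go back to [13]. Lemma 3.4 is a banded variant of the Schur algorithm for Hessenberg displacement structure [12]. Theorem 4.4(a) uses the dimension count behind the theory of optimal coarse spaces [21]. Lemma 5.1 is a regularity statement for the Levi-Civita equation [19], and Lemma 5.2 is the argument of Fine and Wilf [9]. We prove the forms that we need.

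Section 2 recalls the matrices. Section 3 constructs the method and counts its operations. Section 4 bounds the coarse dimension from below, and Section 5 treats general kernels. Section 6 lists what remains open.

## 2. Block-structured dense systems

Let $h=1/N$, $M=2N-1$, and $x_i=ih/2$ for $1\le i\le M$. Even indices are vertices and odd indices are midpoints. We use this natural order; listing the vertices first gives (1.1). Throughout, $[\,\cdot\,]$ is the indicator of a statement, $\|\cdot\|$ is the Euclidean or spectral norm, and $\kappa$ is the corresponding condition number.

The reference quadratic basis functions are

$$
\psi_0(s)=(1-|s|)(1-2|s|)\,[\,|s|\le1\,],\qquad \psi_1(s)=(1-4s^2)\,[\,|s|\le\tfrac12\,].
$$

Their integrals are $1/3$ and $2/3$. For an even kernel $\gamma\in L^1(\mathbb R)$, collocation of $\int\gamma(y-x)(u(x)-u(y))\,dy$ gives the off-diagonal entries

$$
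A_{ij}=-\int\gamma(x_j-x_i+s)\,\psi_p(s/h)\,ds,\qquad i\ne j. \tag{2.1}
$$

Here $p\equiv j\pmod 2$ for the standard (nonsymmetric) scheme, and $p\equiv j-i\pmod2$ for the shifted-symmetric scheme. In both cases the midpoint block $A_{22}$ is symmetric.

### 2.1. The weakly singular model

Up to a positive factor, the matrix of [4, Section 2.1] has the entries (2.1) of the standard scheme, with

$$
\gamma(s)=|s|^{-\alpha}\,[\,|s|<1\,],\qquad 0<\alpha<1. \tag{2.2}
$$

### 2.2. The peridynamic model

Let $\delta=rh$ with an integer $1\le r<N$, and put $m=2r$. The matrices of [4, Section 2.2] correspond to $\gamma=6h^{-1}$ on $[-\delta,\delta]$ and $\gamma=0$ elsewhere. Put $w_j=3-(-1)^j$, and let $\chi(d)$ equal $1$, $\frac12$, $0$ for $|d|<m$, $|d|=m$, $|d|>m$, respectively. For $i,j\in\mathbb Z$, define

$$
K_{ij}=\omega_{ij}\,\chi(j-i)+\varepsilon_i\big([\,|j-i|=m-1]-[\,|j-i|=m+1]\big), \tag{2.3}
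$$

where

$$
\begin{aligned}
&\omega_{ij}=w_{i-j},&&\varepsilon_i=0,&&W=I&&\text{(symmetric scheme)},\\
&\omega_{ij}=w_j,&&\varepsilon_i=\tfrac14[\,i\text{ odd}],&&W=\operatorname{diag}(w_i)&&\text{(nonsymmetric scheme)}.
\end{aligned}
$$

Every row of $K$ sums to $12r$. We consider

$$
A=cI-(K_{ij})_{i,j=1}^M,\qquad c=12r+\lambda,\quad\lambda\ge0. \tag{2.4}
$$

For $\lambda=0$, these are the two peridynamic matrices of [4]. Implicit time stepping gives $\lambda>0$.

**Lemma 2.1.** *For both schemes, $x^TWAx>0$ for all real $x\neq0$.*

*Proof.* It suffices to take $\lambda=0$. Extend $x$ by zero, and set $\mathcal D_d=\sum_{i\in\mathbb Z}(x_{i+d}-x_i)^2$. In $WK$, the first term of (2.3) is symmetric, and the second has zero row and column sums. Hence

$$
x^TWAx=\tfrac12\sum_{i,j\in\mathbb Z}W_{ii}K_{ij}(x_i-x_j)^2 .
$$

For the symmetric scheme, this is at least $4\mathcal D_1>0$. For the nonsymmetric scheme, the first term of (2.3) contributes at least $8\mathcal D_1+2\mathcal D_m$, and the second contributes $\frac12(\mathcal D_{m-1}-\mathcal D_{m+1})$. Since $\mathcal D_{m+1}\le2\mathcal D_1+2\mathcal D_m$, the total is at least $7\mathcal D_1>0$. ∎

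## 3. An exact two-grid method for the peridynamic systems

### 3.1. Two-grid methods

A two-grid method consists of a nonsingular smoother $L$, a prolongation $P\in\mathbb R^{M\times n_c}$, and a restriction $R$ with $A_c=RAP$ nonsingular. Put

$$
S=I-L^{-1}A,\qquad T=I-PA_c^{-1}RA .
$$

As in the two-grid theorem of [4], we take one smoothing step, so the error matrix is $E=TS$ or $E=ST$. We call the method *exact* if $E=0$.

In the rest of this section, $A$ is given by (2.4). The constants in $\mathcal O(\cdot)$ do not depend on $N$, $r$, or $\lambda$.

### 3.2. The smoother

Write $i=km+s$ and $j=lm+t$ with $1\le s,t\le m$. We call $k$ the *cell* and $s$ the *layer* of $i$. Let $n=\lceil N/r\rceil\ge2$. Then $nm=\mathcal O(N)$, and $M=(n-1)m+s_0$ with $s_0$ odd and $1\le s_0<m$. The layers form two groups:

- each layer in $G_1=\{1,\dots,s_0\}$ has $n_1=n$ unknowns;
- each layer in $G_2=\{s_0+1,\dots,m\}$ has $n_2=n-1$ unknowns.

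In Kronecker products, the first factor acts on layers and the second on cells.

Let $J_{kl}=[l=k+1]-[l=k-1]$, and let $\vartheta(d)$ equal $1$, $\frac12$, $0$ for $d>0$, $d=0$, $d<0$, respectively. Since $j-i=(l-k)m+t-s$, we have

$$
\chi(j-i)=[l=k]+[l=k-1]+\vartheta(s-t)J_{kl}.
$$

The bracket in (2.3) equals $([t=s-1]-[t=s+1])J_{kl}$ for odd $s$, plus $[t=m]J_{k,l+1}$ if $s=1$. Since $m$ is even, $\omega_{ij}=\omega_{st}$ and $\varepsilon_i=\varepsilon_s$. Therefore

$$
K_{ij}=\Lambda_{st}J_{kl}+\omega_{st}\big([l=k]+[l=k-1]\big)+\varepsilon_1[s=1][t=m]J_{k,l+1}, \tag{3.1}
$$

where

$$
\Lambda_{st}=\omega_{st}\,\vartheta(s-t)+\varepsilon_s\big([t=s-1]-[t=s+1]\big).
$$

For $g=1,2$, let $\Lambda_g$ be the principal submatrix of $\Lambda$ on $G_g$, and let $J_g$ be the section of $J$ of order $n_g$. The matrix $J_g$ is skew-symmetric, and $\|J_g\|\le2$. The matrix $\Lambda_g$ is block lower triangular, and each diagonal block is one of

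$$
(1),\qquad(2),\qquad\begin{pmatrix}2&-1/4\\4&1\end{pmatrix}. \tag{3.2}
$$

The last block occurs in the nonsymmetric scheme, on layers $s,s+1$ with $s$ odd. We define

$$
L=\bigoplus_{g=1,2}\big(cI-\Lambda_g\otimes J_g\big),\qquad \mathcal J=\bigoplus_{g=1,2}I\otimes J_g . \tag{3.3}
$$

The matrix $\mathcal J$ commutes with $L$ and with $W$.

**Lemma 3.1.** *We have $\|L-cI\|\le5c/6$. Hence $\|L^{-1}\|\le6/c$ and $\kappa(L)\le11$. Each of $A$, $L^{-1}$, and their transposes can be applied in $\mathcal O(N)$ operations.*

*Proof.* For both schemes, the squares of the entries $\omega_{st}$ with $t<s$ sum to $16r^2+4r(r-1)$. The squares of the diagonal entries of $\Lambda$ sum to at most $5r$. The terms with $\varepsilon_s$ increase the sum of squares by at most $(\frac{17}{16}+\frac1{16})r$. Thus the Frobenius norm of $\Lambda$ is at most $5r$, and $\|\Lambda_g\otimes J_g\|\le10r\le5c/6$.

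The number $\omega_{ij}$ depends only on the parities of $i$ and $j$. So $A$ and $A^T$ can be applied with two arrays of prefix sums.

We solve with $L$ by block forward substitution over the layers. The contribution of the earlier layers is obtained from two running sums, one for each parity, and from the preceding layer. This costs $\mathcal O(n)$ per layer. Each diagonal block of $L$ has bounded bandwidth when ordered by cells, and its symmetric part is positive definite. Elimination without pivoting solves it in $\mathcal O(n)$ operations. The total is $\mathcal O(nm)$. Backward substitution treats $L^T$ in the same way. ∎

**Remark 3.1.** The sweep integrates a skew-symmetric system of ordinary differential equations across one horizon. In the symmetric scheme, $\Lambda$ has the symbol $(1+4z+z^2)/(1-z^2)$ of the Milne–Simpson method. In the nonsymmetric scheme, the $2\times2$ block in (3.2) is six times the implicit part of the three-stage Lobatto IIIA tableau [11]. This explains why marching in this direction causes no exponential growth.

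### 3.3. The prolongation and the coarse matrix

We divide the layers into $q\le4$ *classes*. For the symmetric scheme, these are the odd and the even layers of each group. For the nonsymmetric scheme, they are $\{1\}$, $\{s_0\}$, the rest of $G_1$, and $G_2$. Empty or repeated classes are dropped. Let the columns of $V_g$ be the normalized indicator vectors of the classes in $G_g$. Then

$$
U=\bigoplus_{g=1,2}V_g\otimes I_{n_g}
$$

has orthonormal columns, and their number is $n_c\le4n$.

**Lemma 3.2.** *The range of $L-A$ is contained in the range of $U$. Moreover,*

$$
\mathcal JA-A\mathcal J=XY^T, \tag{3.4}
$$

*where $X$ and $Y$ have a bounded number of columns and can be formed in $\mathcal O(N)$ operations.*

*Proof.* By (3.1), $L-A$ consists of the last two terms of (3.1), together with $\Lambda_{st}J_{kl}$ for $s,t$ in different groups. For $s\in G_2$ and $t\in G_1$, we have $\Lambda_{st}=\omega_{st}$. For $s\in G_1$ and $t\in G_2$, we have $\Lambda_{st}=-\varepsilon_{s_0}[s=s_0][t=s_0+1]$. Also, $\omega_{st}$ equals $3-(-1)^s(-1)^t$ in the symmetric scheme and $w_t$ in the nonsymmetric one.

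Thus the $(g,g')$ block of $L-A$ is a sum of a bounded number of explicit terms $ab^T\otimes\Sigma$. Here $a$ lies in the range of $V_g$, and $\Sigma$ is an $n_g\times n_{g'}$ matrix with ones on one diagonal and zeros elsewhere. This proves the first assertion.

Shifts on $\mathbb Z$ commute, so $J_g\Sigma-\Sigma J_{g'}$ has at most four nonzero entries, all due to truncation. Since $\mathcal J$ commutes with $L$, (3.4) follows. ∎

The columns of $L^{-1}U$ span a suitable coarse space, but they are dense. We change the basis to make them local. Put

$$
\pi_g(\zeta)=\det(I-\zeta\Lambda_g/c),\qquad P=cL^{-1}\bigoplus_{g=1,2}V_g\otimes\pi_g(J_g),\qquad R=P^TW. \tag{3.5}
$$

Order the coarse unknowns first by cell and then by class, with the classes of $G_1$ first. Let $F$ be the matrix of order $n_c$ with entries

$$
F_{kl}=[l=k+q]-[l=k-q]. \tag{3.6}
$$

In this ordering, $F$ acts as $J_g$ on each class of $G_g$.

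**Lemma 3.3.** *The following statements hold.*

1. *$P$ has the same range as $L^{-1}U$, and $\kappa(P)\le13$.*
2. *$P$ and $P^T$ can be applied in $\mathcal O(N)$ operations.*
3. *$A_c=P^TWAP$ has a positive definite symmetric part, and its entries vanish at distance greater than $q(2m+1)$ from the diagonal.*
4. *$FA_c-A_cF=(P^TWX)(P^TY)^T$.*

*Proof.* By (3.2), $\pi_g$ is a product of at most $m$ factors, each of which is

$$
1-\zeta/c,\qquad 1-2\zeta/c,\qquad\text{or}\qquad 1-3\zeta/c+3\zeta^2/c^2 .
$$

Applying these factors one at a time gives assertion 2.

At an eigenvalue $\zeta$ of $J_g$, the number $\zeta/c$ is purely imaginary, with modulus $\eta\le1/(3m)$. The squared moduli of the three factors are $1+\eta^2$, $1+4\eta^2$, and $1+3\eta^2+9\eta^4$. All lie in $[1,1+4\eta^2]$. Since $J_g$ is normal and $m\ge2$, the singular values of $\pi_g(J_g)$ lie in $[1,e^{1/9}]$. Assertion 1 follows from $11e^{1/9}<13$.

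By Cramer's rule,

$$
\pi_g(\zeta)(I-\zeta\Lambda_g/c)^{-1}V_g=\sum_{d<m}C_d\,\zeta^d
$$

for certain matrices $C_d$. The corresponding block of $P$ is $\sum_{d<m}C_d\otimes J_g^{\,d}$. So $P$ couples cells at distance at most $m-1$. Since $A$ couples cells at distance at most $2$, the matrix $A_c$ couples cells at distance at most $2m$. With Lemma 2.1, this gives assertion 3.

Finally, (3.5) gives $\mathcal JP=PF$. Both $\mathcal J$ and $F$ are skew-symmetric, so $FP^T=P^T\mathcal J$. Hence $FA_c-A_cF=P^TW(\mathcal JA-A\mathcal J)P$, which is assertion 4. ∎

### 3.4. Operation count and storage

Ordinary banded elimination on $A_c$ would cost $\mathcal O(N\min\{r,N/r\})$ operations. The displacement equation in Lemma 3.3 removes the extra factor.

**Lemma 3.4.** *Let $H$ be a matrix of order $n_c$ with nonzero leading principal minors, and suppose that $H_{kl}=0$ for $|k-l|>b$, where $b\ge q$. Let $FH-HF=X_cY_c^T$, where $F$ is given by (3.6). Suppose that $q$ and the number of columns of $X_c$ are bounded. From $X_c$, $Y_c$, and the first $q$ rows and columns of $H$, the triangular factorization of $H$ can be computed in $\mathcal O(n_cb)$ operations.*

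*Proof.* Write $H=\mathsf L\mathsf D\mathsf M^T$ with $\mathsf L$ and $\mathsf M$ unit lower triangular and $\mathsf D=\operatorname{diag}(d_k)$. Let $z_k$ and $z_k'$ be the columns of $\mathsf{LD}$ and $\mathsf{MD}$. They are supported in the entries $k,\dots,k+b$. With the unit vectors $e_k$, define the elimination operators

$$
\Pi_0=I,\qquad\Pi_k=(I-z_ke_k^T/d_k)\,\Pi_{k-1},
$$

and define $\Pi'_k$ from the $z_k'$ in the same way. Then $\Pi_kz_j=0$ for $j\le k$, and $\Pi_kz_j=z_j$ for $j>k$. For $k\le q$, we compute $z_k=\Pi_{k-1}He_k$ and $z_k'=\Pi'_{k-1}H^Te_k$ directly.

Put $C=\mathsf M^TF\mathsf M^{-T}$. Then $C_{jk}=0$ for $j>k+q$, and $C_{k+q,k}=-1$. Multiplying the displacement equation by $\mathsf M^{-T}$ on the right gives

$$
F\,\mathsf{LD}-\mathsf{LD}\,C=X_c(\mathsf M^{-1}Y_c)^T .
$$

Let $y_k^T$ be row $k$ of $\mathsf M^{-1}Y_c$. By forward substitution, it is also row $k$ of $\Pi'_{k-1}Y_c$. Take column $k$ of the last identity and apply $\Pi_{k+q-1}$. We obtain

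$$
z_{k+q}=(\Pi_{k+q-1}X_c)\,y_k-\Pi_{k+q-1}Fz_k . \tag{3.7}
$$

Since $F^T=-F$, we also have $FH^T-H^TF=Y_cX_c^T$. This gives the analogous formula for $z'_{k+q}$. Both formulas involve only columns of smaller index.

The arrays $\Pi_kX_c$ and $\Pi_k'Y_c$ are updated in place at cost $\mathcal O(b)$ per step, and row $k$ of each is saved before step $k$. The vector $Fz_k$ vanishes in the entries before $k-q$, so at most $2q$ factors of $\Pi_{k+q-1}$ change it. Only the entries $k+q,\dots,k+q+b$ of (3.7) are needed. Each step therefore costs $\mathcal O(b)$. ∎

**Algorithm 1** (exact two-grid method for $Au=f$).

1. *Setup.* Compute $P^TWX$, $P^TY$, and the first $q$ rows and columns of $A_c$. Factor $A_c$ by Lemma 3.4.
2. *Smoothing.* Compute $u^0=L^{-1}f$.
3. *Coarse grid correction.* Compute $u=u^0+PA_c^{-1}P^TW(f-Au^0)$.

**Theorem 3.5.** *Let $1\le r<N$ and $\lambda\ge0$, and let $A$ be either matrix in (2.4). The two-grid method (3.3), (3.5) satisfies*

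$$
TS=0,\qquad n_c\le4\lceil1/\delta\rceil,\qquad\kappa(L)\le11,\qquad\kappa(P)\le13 .
$$

*In exact arithmetic, Algorithm 1 returns $A^{-1}f$ with $\mathcal O(N)$ operations and $\mathcal O(N)$ storage, including the setup. The constants are absolute.*

*Proof.* By Lemmas 3.2 and 3.3, the range of $S=L^{-1}(L-A)$ lies in the range of $P$. Since $TP=0$, we get $TS=0$. The bounds on $n_c$, $\kappa(L)$, and $\kappa(P)$ were proved above.

The input of Lemma 3.4 requires a bounded number of products with $A$, $P$, $W$, and their transposes. Each costs $\mathcal O(N)$. By Lemma 3.3, Lemma 3.4 applies with $b=q(2m+1)$, and $n_cb=\mathcal O(nm)=\mathcal O(N)$. The two triangular solves with the factors of $A_c$ also cost $\mathcal O(n_cb)$. ∎

**Remark 3.2.** The normalization of $V_g$ takes at most four square roots and may be omitted, since it does not affect $T$. For the symmetric scheme, $A_c=P^TAP$ and $\kappa(A_c)\le169\,\kappa(A)$. Taking adjoints in the $A$-inner product gives $(I-L^{-T}A)T=0$, which is the order of the two steps used in [4].

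## 4. Lower bounds for the coarse dimension

We now consider arbitrary two-grid methods in the sense of Section 3.1. The only property that we use is

$$
E=I-L^{-1}A+Z,\qquad\operatorname{rank}Z\le n_c. \tag{4.1}
$$

The smoother must be restricted in some way, since $L=A$ is exact without a coarse grid. We study two classes.

- For (2.4), $L$ is *$\beta$-bounded* if $\|L^{-1}\|\le\beta/(12r)$, where $\beta\ge1$. Jacobi with damping parameter in $(0,1]$ is $\frac32$-bounded, and (3.3) is $6$-bounded.
- $L$ is a *sweep* if it is block lower triangular for some ordered partition of the unknowns whose parts contain at most $N/3$ midpoints each. Its entries are otherwise arbitrary. For $N\ge3$, this includes Jacobi, Gauss–Seidel, and successive over-relaxation in every ordering. It includes (3.3) when $r\ge6$.

A *balanced cut* is a partition $(\mathcal I,\mathcal I')$ of the $N$ midpoints with $|\mathcal I|,|\mathcal I'|\ge N/3$. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, continued by zeros. With minima taken over all balanced cuts, define

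$$
\varrho(A)=\min\operatorname{rank}A_{\mathcal I\mathcal I'},\qquad s_\nu(A)=\min\sigma_{\nu+1}(A_{\mathcal I\mathcal I'}).
$$

Since $A_{22}$ is symmetric, the roles of $\mathcal I$ and $\mathcal I'$ can be exchanged.

The *quasiseparable order* of $A$ in a given ordering is the largest rank of an off-diagonal block between an initial segment and its complement. Every ordering has an initial segment that induces a balanced cut. Hence this order is always at least $\varrho(A)$.

**Lemma 4.1.** *If $L$ is a sweep, then $\|L\|\,\|E\|\ge s_{n_c}(A)$. In particular, $E=0$ implies $n_c\ge\varrho(A)$.*

*Proof.* Take the parts of the partition in order until they contain at least $N/3$ midpoints. They then contain fewer than $2N/3$. This gives a balanced cut with $L_{\mathcal I\mathcal I'}=0$. By (4.1),

$$
A_{\mathcal I\mathcal I'}=(LZ)_{\mathcal I\mathcal I'}-(LE)_{\mathcal I\mathcal I'}.
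$$

The first term has rank at most $n_c$, and the second has norm at most $\|L\|\,\|E\|$. ∎

**Lemma 4.2.** *For both matrices in (2.4), $\varrho(A)\ge\min\{r,N/(6r)\}$.*

*Proof.* Number the midpoints $1,\dots,N$, and write $D=A_{22}$. Then $D_{ab}\ne0$ for $|a-b|\le r$, and $D_{ab}=0$ otherwise. Fix a balanced cut.

Suppose first that both sets contain a run of $r$ consecutive indices, with the run of $\mathcal I$ on the left. Each residue class modulo $r$ meets both runs, so it contains some $a\in\mathcal I$ with $a+r\in\mathcal I'$. Order these indices as $a_1<\dots<a_r$. The matrix $(D_{a_i,a_j+r})_{i,j}$ is triangular with nonzero diagonal, so its rank is $r$.

Otherwise one of the sets, say $\mathcal I$, contains no such run. For each $a\in\mathcal I$, choose $a'\in\mathcal I'$ with $|a-a'|<r$. Some residue class modulo $2r$ contains at least $N/(6r)$ elements of $\mathcal I$. For distinct elements $a,b$ of this class, $|a-b'|>r$. They therefore give a diagonal submatrix $(D_{ab'})$ with nonzero diagonal. ∎

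**Lemma 4.3.** *For the standard scheme with the kernel (2.2), $\varrho(A)\ge N/6$.*

*Proof.* Fix a balanced cut, and put $p=\lceil N/6\rceil$. Scan the midpoints from the left until one set, say $\mathcal I$, has supplied $p$ points $\xi_1<\dots<\xi_p$. Since $\lceil N/3\rceil\ge2p-1$, at least $p$ points of $\mathcal I'$ lie to their right. Select $p$ of them.

Let $\xi_p<y_1<\dots<y_p$. We have $(y-\xi)^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty t^{\alpha-1}e^{t\xi}e^{-ty}\,dt$. The integral form of the Cauchy–Binet formula [14] gives

$$
\det\big((y_b-\xi_a)^{-\alpha}\big)=\Gamma(\alpha)^{-p}\int_{0<t_1<\dots<t_p}\det(e^{t_k\xi_a})\,\det(e^{-t_ky_b})\prod_kt_k^{\alpha-1}\,dt .
$$

A nontrivial real exponential sum with $p$ terms has at most $p-1$ real zeros. Hence both determinants in the integrand are nonzero and have fixed signs. The same follows for the left side.

By multilinearity, the selected minor of $-A$ is the integral of this determinant over $y_1,\dots,y_p$ against the basis functions of the selected points of $\mathcal I'$. These functions are positive on disjoint open intervals to the right of $\xi_p$. So the minor is nonzero. ∎

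**Theorem 4.4.** *Consider a two-grid method with one smoothing step and $n_c$ coarse unknowns.*

*(a) Let $A$ be either matrix in (2.4) with $\lambda=0$, and let $L$ be $\beta$-bounded. Then*

$$
\|E\|\ge1-4\beta\delta\,(n_c+1).
$$

*In particular, exactness requires $n_c\ge(4\beta\delta)^{-1}-1$.*

*(b) Let $A$ be either matrix in (2.4), and let $L$ be a sweep. Then exactness requires $n_c\ge\min\{\delta/h,\ 1/(6\delta)\}$.*

*(c) Let $A$ be the weakly singular matrix of Section 2.1, and let $L$ be a sweep. Then exactness requires $n_c\ge N/6$.*

*Proof.* Parts (b) and (c) follow from Lemmas 4.1–4.3.

For (a), put $k=n_c+1$. We may assume $k\le M$, since otherwise the bound is negative. The span of the $k$ lowest eigenvectors of the $M\times M$ matrix $\operatorname{tridiag}(-1,2,-1)$ contains a unit vector $x$ with $Zx=0$. In the notation of Lemma 2.1,

$$
\mathcal D_1^{1/2}\le\frac{\pi k}{2N},\qquad\mathcal D_d^{1/2}\le d\,\mathcal D_1^{1/2}.
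$$

We have $(Ax)_i=\sum_dK_{i,i+d}(x_i-x_{i+d})$. Here $|K_{i,i+d}|\le4$ for $|d|\le m$, and $|K_{i,i+d}|\le\frac14$ for $|d|=m+1$. Therefore

$$
\|Ax\|\le\Big(4m(m+1)+\frac{m+1}2\Big)\mathcal D_1^{1/2}\le28r^2\,\frac{\pi k}{2N}.
$$

It follows that $\|Ex\|\ge1-\|L^{-1}\|\,\|Ax\|\ge1-\frac{7\pi}6\beta\delta k\ge1-4\beta\delta k$. ∎

Thus the order $1/\delta$ in Theorem 3.5 is optimal among bounded smoothers for the stationary problem. For $\delta\ge\sqrt h$, it is also optimal among sweeps of arbitrary norm.

## 5. General kernels

For a fixed horizon, the coarse dimension in Theorem 3.5 stays bounded as $h\to0$. By Lemma 4.1, a sweep can achieve this only if $\varrho(A)$ stays bounded. We now find the kernels with this property. An *exponential polynomial* is a finite linear combination, possibly zero, of functions $t^ke^{zt}$ with $z\in\mathbb C$ and integers $k\ge0$. We write $|\cdot|$ for Lebesgue measure.

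**Lemma 5.1.** *Let $\gamma\in L^1(\mathbb R)$, and let $\mathcal X,\mathcal Y\subset(0,1)$ be measurable. Suppose that*

$$
\gamma(y-x)=f(x)^Tg(y)\quad\text{a.e. on }\mathcal X\times\mathcal Y,
$$

*with integrable $\mathbb R^p$-valued functions $f$ and $g$. If $|(\mathcal X+t_0)\cap\mathcal Y|>0$, then $\gamma$ agrees a.e. with an exponential polynomial in a neighborhood of $t_0$.*

*Proof.* Take $p$ minimal. If $p=0$, go to the last paragraph with $\Phi=0$, $\mathcal X'=\mathcal X$, and $\mathcal Y'=\mathcal Y$. Otherwise the components of $f$ are linearly independent on $\mathcal X$, and those of $g$ are linearly independent on $\mathcal Y$. Extend both functions by zero. Put $\mathcal X_\tau=\mathcal X\cap(\mathcal X-\tau)$, and define $\mathcal Y_\tau$ likewise.

As $\tau\to0$, both $1_{\mathcal X_\tau}f$ and $1_{\mathcal X_\tau}f(\cdot+\tau)$ tend to $f$ in $L^1$. The same holds for $g$. Linear independence is an open condition, so for small $\tau$ both sides of

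$$
f(x+\tau)^Tg(y+\tau)=f(x)^Tg(y)\quad\text{a.e. on }\mathcal X_\tau\times\mathcal Y_\tau
$$

are minimal representations. Hence there is an invertible matrix $Q(\tau)$ with

$$
f(x+\tau)=Q(\tau)f(x)\ \text{ a.e. on }\mathcal X_\tau,\qquad g(y+\tau)=Q(\tau)^{-T}g(y)\ \text{ a.e. on }\mathcal Y_\tau .
$$

The convergence in $L^1$ also shows that $Q(\tau)\to I$ as $\tau\to0$.

For small $\tau$ and $\tau'$, the components of $f$ remain independent on $\mathcal X_\tau\cap\mathcal X_{\tau+\tau'}$. Shifting twice on this set gives $Q(\tau+\tau')=Q(\tau')Q(\tau)$. So $Q$ is a continuous local one-parameter group. Thus $Q(\tau)=e^{\tau B}$ for $|\tau|<\eta$, with some matrix $B$ and some $\eta>0$.

By Fubini's theorem, $e^{-xB}f(x)$ is a.e. constant on the part of $\mathcal X$ in any interval of length $\eta$. The same holds for $e^{yB^T}g(y)$ on $\mathcal Y$. Choose such parts $\mathcal X'$ and $\mathcal Y'$ with $|(\mathcal X'+t_0)\cap\mathcal Y'|>0$, and call the two constants $f_0$ and $g_0$. Then $\gamma(y-x)=\Phi(y-x)$ a.e. on $\mathcal X'\times\mathcal Y'$, where $\Phi(t)=f_0^Te^{-tB^T}g_0$ is an exponential polynomial.

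The function $\mu(t)=|(\mathcal X'+t)\cap\mathcal Y'|$ is continuous and positive at $t_0$. Moreover,

$$
\int|\gamma(t)-\Phi(t)|\,\mu(t)\,dt=\int_{\mathcal X'}\int_{\mathcal Y'}|(\gamma-\Phi)(y-x)|\,dy\,dx=0 .
$$

Hence $\gamma=\Phi$ a.e. near $t_0$. ∎

**Lemma 5.2.** *Let $u\in L^\infty(0,1)$ not be a.e. constant. Let $\mathcal T$ be the set of $t\in(0,\frac12]$ such that $u(x+t)=u(x)$ a.e. on $(0,1-t)$. Then $\mathcal T\subset\Delta\mathbb Z$ for some $\Delta>0$.*

*Proof.* Let $t'<t$ belong to $\mathcal T$, and let $0<x<1-t+t'$. The following identities hold almost everywhere. If $x<1-t$, then $u(x)=u(x+t)=u(x+t-t')$. If $x>1-t$, then $x>t'$, and $u(x)=u(x-t')=u(x+t-t')$. So $t-t'\in\mathcal T$.

If $\mathcal T$ had arbitrarily small elements, the distributional derivative of $u$ would vanish. So if $\mathcal T$ is nonempty, $\Delta=\inf\mathcal T$ is positive. Distinct elements differ by at least $\Delta$, and thus $\Delta\in\mathcal T$. Repeated subtraction of $\Delta$ gives the assertion. ∎

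**Theorem 5.3.** *Let $\gamma\in L^1(\mathbb R)$ be real, even, independent of $N$, and supported in $[-\frac12,\frac12]$. Let $A_N$ have the off-diagonal entries (2.1) of either scheme. The following are equivalent.*

*(i) There is an integer $\nu$ with $\liminf_{N\to\infty}s_\nu(A_N)=0$.*

*(ii) There is $\Delta>0$ such that, on each interval $(k\Delta,(k+1)\Delta)$, the kernel $\gamma$ agrees a.e. with an exponential polynomial.*

*(iii) The unknowns can be ordered so that the quasiseparable order of $A_N$ is bounded independently of $N$.*

*Proof.* If the quasiseparable order is at most $\nu$, then $s_\nu(A_N)=0$. So (iii) implies (i).

*(ii) implies (iii).* Sort the nodes by $x_i\bmod\Delta$, breaking ties arbitrarily. For every initial segment, there is $\theta\in[0,\Delta)$ such that the residues are at most $\theta$ in the segment and at least $\theta$ in its complement. Discard the nodes within distance $h$ of the points $k\Delta$ and $k\Delta+\theta$. Their number is bounded in terms of $\Delta$.

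The remaining nodes of the segment lie in intervals $(k\Delta,k\Delta+\theta)$. Those of the complement lie in intervals $(l\Delta+\theta,(l+1)\Delta)$. For $x_i$ and $x_j$ in one such pair of intervals and $|s|\le h$, we have

$$
x_j-x_i+s\in\big((l-k)\Delta,(l-k+1)\Delta\big).
$$

On this interval, $\gamma$ is a single exponential polynomial. Its translates span a space of finite dimension $d$. Once the parities of $i$ and $j$ are fixed, (2.1) is a function in that space evaluated at $x_j-x_i$. The corresponding submatrix has rank at most $d$. The number of these submatrices is bounded in terms of $\Delta$. The other off-diagonal block is treated in the same way.

*(i) implies (ii).* We proceed in three steps.

*Step 1: the limit of the cuts.* Along a subsequence, choose balanced cuts for which $\sigma_{\nu+1}((A_N)_{\mathcal I\mathcal I'})\to0$. Let $u_N$ be the indicator of the union of the elements whose midpoints lie in $\mathcal I$. After passing to a further subsequence, $u_N\to\rho$ weakly-$*$ in $L^\infty(0,1)$. Here $0\le\rho\le1$ and $\frac13\le\int\rho\le\frac23$. The sets

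$$
\mathcal X=\{\rho\ge\tfrac16\},\qquad\mathcal Y=\{\rho\le\tfrac56\}
$$

therefore have positive measure, and their union is $(0,1)$.

*Step 2: the limit has finite rank.* Let $\psi$ be the reference function that occurs in the midpoint block, and put $\bar\psi=\int\psi>0$. Let $\hat x$ be the midpoint of the element containing $x$, and define

$$
k_N(x,y)=\frac1{h\bar\psi}\int\gamma(\hat y-\hat x+s)\,\psi(s/h)\,ds .
$$

Since $|\hat y-\hat x-(y-x)|\le h$, we have

$$
\int_0^1\!\!\int_0^1|k_N(x,y)-\gamma(y-x)|\,dx\,dy\le C\sup_{|s|\le2h}\|\gamma(\cdot+s)-\gamma\|_{L^1}\to0 .
$$

The integral operator on $L^2(0,1)$ with kernel $u_N(x)k_N(x,y)(1-u_N(y))$ has the same nonzero singular values as $(A_N)_{\mathcal I\mathcal I'}/\bar\psi$.

Fix bounded functions $\varphi_a$ and $\varphi'_b$ for $0\le a,b\le\nu$. Consider the matrix of order $\nu+1$ with entries

$$
\iint\varphi_a(x)\,u_N(x)\,k_N(x,y)\,(1-u_N(y))\,\varphi'_b(y)\,dx\,dy .
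$$

Its smallest singular value tends to zero. The products $u_N(x)(1-u_N(y))$ converge weakly-$*$ to $\rho(x)(1-\rho(y))$, and $k_N$ converges in $L^1$. So the entries converge, and the limit matrix is singular.

The test functions were arbitrary. Hence the kernel $\rho(x)\gamma(y-x)(1-\rho(y))$ defines an operator of rank at most $\nu$ from $L^\infty$ to $L^1$. It is therefore a sum of at most $\nu$ products of integrable functions of $x$ and of $y$. On $\mathcal X\times\mathcal Y$, we may divide by $\rho(x)(1-\rho(y))\ge1/36$. Thus Lemma 5.1 applies.

*Step 3: breakpoints are periods.* Call $t>0$ a breakpoint if $\gamma$ does not agree a.e. with an exponential polynomial in any neighborhood of $t$. Every breakpoint lies in $(0,\frac12]$. Let $t$ be a breakpoint. Since $\gamma$ is even, Lemma 5.1 gives

$$
|(\mathcal X+t)\cap\mathcal Y|=|(\mathcal X-t)\cap\mathcal Y|=0 . \tag{5.1}
$$

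Because $\mathcal X\cup\mathcal Y=(0,1)$, it follows that $1_{\mathcal X}(x+t)=1_{\mathcal X}(x)$ a.e. on $(0,1-t)$.

The set $\mathcal X$ cannot have full measure. Otherwise $\mathcal X+t$ and $\mathcal X-t$ would cover almost all of $(0,1)$, and (5.1) would give $|\mathcal Y|=0$. So $1_{\mathcal X}$ is not a.e. constant. By Lemma 5.2, all breakpoints lie in $\Delta\mathbb Z$ for some $\Delta>0$. If there are no breakpoints, any $\Delta$ will do.

On each interval $(k\Delta,(k+1)\Delta)$, the kernel is now locally an exponential polynomial. The local representatives coincide by analyticity, which proves (ii). ∎

**Corollary 5.4.** *Let $\gamma$ satisfy the assumptions of Theorem 5.3, but not condition (ii). For each $\nu$, there are $c_\nu>0$ and $N_\nu$, depending on $\gamma$, with the following property. For $N\ge N_\nu$, every two-grid method for $A_N$ with one sweep $L$ and $n_c\le\nu$ satisfies*

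$$
\|E\|\ge c_\nu/\|L\| .
$$

*In particular, the coarse dimension of exact methods with one sweep tends to infinity with $N$.*

*Proof.* Condition (i) fails, so $s_\nu(A_N)\ge c_\nu>0$ for all large $N$. Apply Lemma 4.1. ∎

**Example 5.1.** Let $0<\delta\le\frac12$. The constant kernel on $[-\delta,\delta]$ and the conical kernel $\max\{\delta-|s|,0\}$ satisfy (ii). The kernels $e^{-s^2}$ and $|s|^{-\alpha}$, $0<\alpha<1$, truncated at $\delta$, do not. The two-step kernel

$$
\gamma(s)=[\,|s|\le\delta\,]+[\,|s|\le\delta'\,],\qquad0<\delta'<\delta,
$$

satisfies (ii) if and only if $\delta'/\delta$ is rational. For an irrational ratio, no sequence of orderings keeps the quasiseparable order bounded, although each summand alone admits one.

## 6. Conclusions

For the constant-kernel peridynamic systems of [4], symmetric or not, a different smoother and prolongation lower the two-grid convergence factor to zero and the total cost to $\mathcal O(N)$, uniformly in the horizon. For the stationary problem and one step of a bounded smoother, the coarse dimension $\mathcal O(1/\delta)$ has the optimal order. Among fixed even integrable kernels with horizon at most $1/2$, exact methods with one sweep and bounded coarse dimension can exist only for piecewise exponential polynomials with commensurate breakpoints.

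Two questions remain. First, Theorem 3.5 counts operations in exact arithmetic. We have bounded the condition numbers of $L$ and $P$, but we have given neither a rounding error analysis of the recursion (3.7) nor numerical experiments. Second, the cost bound that is uniform in the horizon is proved only for the constant kernel. It would be of interest to obtain it, with equally well-conditioned components, for the other kernels in Theorem 5.3(ii).
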